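\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\val}{val}

\begin{document}
\title{The vanishing discount limit in finite single-controller partially observable semi-Markov stopping games with risk probability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider partially observable zero-sum semi-Markov games with control, stopping and a target set, and with finitely many states and actions. The discount rate $\alpha$ tends to zero, the profit goal and the terminal rewards are of order $1/\alpha$, and the kernel may contain rare transitions with probability proportional to $\alpha$. We prove that the upper and lower values for the risk probability criterion have a common limit, for all but countably many normalized goals, in two cases. In the first, one player controls the frequent transitions and the rare transitions are visible. In the second, there is only one decision maker and the rare transitions are arbitrary. In both cases the value also converges for every continuous utility, and in the second the set of attainable reward distributions converges. No ergodicity, filter stability or absorption is assumed. We also show that convergence can fail with two stopping players and invisible rare transitions, and with one decision maker and rare transitions of order $\alpha^\gamma$, for any $\gamma\in(1/2,1)$.
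\end{abstract}

\section{Introduction}

In maintenance and surveillance problems, a system with a hidden state is inspected many times during its life. The discount between two decision epochs is then small, and so is the probability that the system deteriorates or fails at a given epoch. A decision maker who has to meet a target cares about the risk probability, that is, the probability that the total discounted reward stays at or below a given goal. For a fixed discount rate, this problem can be solved by dynamic programming. We ask whether its value settles down as the discount rate tends to zero. If it does not, then the optimal risk depends on the exact frequency of inspection, however high that frequency is.

The theory for a fixed discount rate or a fixed horizon is well developed. B\"auerle and Rieder \cite{BR} treated general utilities under partial observation by filtering the accumulated reward together with the hidden state. Partially observable games with the risk probability criterion were studied in \cite{WC}, and with stopping in \cite{ZXL}. Approximations for completely observable stopping games are given in \cite{WGGZ}. Our starting point is the work of Bhabak, Bose, Pal and Saha \cite{BBPS}. For semi-Markov dynamics on Borel spaces, they obtain the value and a saddle point when the target set is reached almost surely.

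For a vanishing discount rate, most results concern the expected reward. The value converges in finite completely observable stochastic games \cite{BK,MN}, and in finite partially observable Markov decision processes (POMDPs) by the theorem of Rosenberg, Solan and Vieille \cite{RSV}. That theorem and its extensions \cite{R,RV,VZ} are the closest predecessors of our result. Ziliotto \cite{Z} showed that convergence can fail when two players control a hidden state; see also \cite{RZ}, and \cite{CLSZ} for a positive result under a Doeblin condition. Threshold probabilities for the long-run average reward were studied under complete observation in \cite{FKR}. Control with both frequent and rare transitions is classical under complete observation \cite{DQ}. Under partial observation, Novikov \cite{N1,N2} studies vanishing stage duration, where the state is frozen between rare transitions.

In this paper, we prove convergence for the risk probability, and for every continuous utility of the normalized reward, in finite models of two kinds (Theorem \ref{main}). In the first kind, one player controls the frequent transitions, and the players can tell when a rare transition has occurred. Both players may stop, and both may influence the rewards and the rare transitions. In the second kind, there is a single decision maker and the rare transitions may be invisible. To our knowledge, the theorem is new already for an ordinary POMDP with a general nonlinear utility, and for the expected reward of a general POMDP with both frequent and rare transitions. The two cases cannot be merged: with one invisible rare transition, a pure stopping game with two hidden states has no limit value (Proposition \ref{twostop}). Nor can the order $\alpha$ of the rare transitions be replaced by $\alpha^\gamma$ with $\gamma\in(1/2,1)$, even for one decision maker (Proposition \ref{order}). Our statement for the risk probability excludes countably many goals, and we give no rate of convergence.

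The results of \cite{RSV,R,RV,VZ} provide one strategy that is nearly optimal for all small discount rates. For the risk probability no such strategy need exist (Example \ref{nouniform}), and the remaining goal is a hidden variable that moves at speed $\alpha$. We therefore proceed differently. We first replace the total reward by an estimate computed from a bounded number of randomly marked stages. If rare transitions are visible, the marks can be made public at a small cost. The game then splits into finitely many problems with bilateral constraints, for which we localize the invariant measure argument of \cite{RV}. If rare transitions are invisible, the marks must stay hidden. We then compare two discount rates directly, by moving all marks of a long time interval into one short random window. This changes the law of the marks only to second order, and a single decision maker cannot lose by learning where the window is.

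Section 2 describes the model, the sampled game and its filter. Section 3 proves the limit theorem. Section 4 contains the counterexamples.

\section{Game Model}

The model consists of the data
\[
\{X,Y,A,B,D,Q,Q',f,Q_0,r,\zeta_1,\zeta_2\}.
\]
\begin{itemize}
\item $X$ and $Y$ are finite sets of observable and hidden states. The initial observable state $x_0$ is fixed, and the initial hidden state has law $Q_0$.
\item $A$ and $B$ are the finite action sets of Players 1 and 2. Put $K:=X\times Y\times A\times B$. State-dependent action sets are covered by repeating actions.
\item For $\omega\in K$, $Q(\cdot\mid\omega)$ and $Q'(\cdot\mid\omega)$ are laws on $(0,\infty)\times X\times Y$ of the sojourn time and the next state. They describe \emph{frequent} and \emph{rare} transitions. All mean sojourn times are finite. We write $m(\omega)$ for the mean under $Q(\cdot\mid\omega)$, and $m_0>0$ and $m_1$ for the minimum and maximum of $m$.
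\item $f:K\to[0,\infty)$ is the intensity of rare transitions, and $\|f\|$ is its maximum. For a small discount rate $\alpha>0$, the semi-Markov kernel is
\begin{equation}\label{kernel}
Q_\alpha(\cdot\mid\omega):=(1-\alpha f(\omega))\,Q(\cdot\mid\omega)+\alpha f(\omega)\,Q'(\cdot\mid\omega).
\end{equation}
The choice $f=0$ gives a kernel that does not depend on $\alpha$.
\item $r:K\to[0,1]$ is the reward rate, and $\zeta_1,\zeta_2:X\times Y\to[0,1]$ are the normalized terminal rewards. No order between $\zeta_1$ and $\zeta_2$ is imposed.
\item $D\subset X$ is the target set, possibly empty. Nothing is earned after it is reached. We encode this by making the states with $x\in D$ absorbing, with unit sojourn times and $r=f=\zeta_1=\zeta_2=0$.
\end{itemize}

At the $n$-th decision epoch $T_n$, where $T_0=0$, the state is $(X_n,Y_n)$ and both players know
\[
H_n:=(X_0,A_0,B_0,\Theta_1,X_1,\dots,A_{n-1},B_{n-1},\Theta_n,X_n).
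\]
They simultaneously decide whether to stop and choose actions $A_n$ and $B_n$. Put $\omega_n:=(X_n,Y_n,A_n,B_n)$. Then $(\Theta_{n+1},X_{n+1},Y_{n+1})$ is drawn from $Q_\alpha(\cdot\mid\omega_n)$, and $T_{n+1}:=T_n+\Theta_{n+1}$. It is convenient to let this process run on after a player has stopped. We also allow models in which one or both players are forbidden to stop.

\medskip
\noindent\textbf{Strategies:} A strategy $\sigma^k$ of Player $k$ gives his decisions at each epoch $n$ as Borel functions of $H_n$ and of a private seed, which is uniform on $[0,1]$. Let $\tau_k$ be the first epoch at which he stops, and let $\tau:=\tau_1\wedge\tau_2$. As in \cite{BBPS}, Player 1 has priority. Thus the terminal reward $\zeta$ equals $\zeta_1(X_\tau,Y_\tau)$ if $\tau=\tau_1<\infty$, equals $\zeta_2(X_\tau,Y_\tau)$ if $\tau_2<\tau_1$, and equals $0$ if $\tau=\infty$.

\medskip
\noindent\textbf{Risk probability criterion:} The normalized total reward is
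\begin{equation}\label{total}
G_\alpha:=\sum_{n<\tau}\bigl(e^{-\alpha T_n}-e^{-\alpha T_{n+1}}\bigr)r(\omega_n)+e^{-\alpha T_\tau}\zeta\ \in[0,1].
\end{equation}
Player 1 minimizes and Player 2 maximizes $\Pp^{\sigma^1,\sigma^2}(G_\alpha\le\lambda)$. This is the criterion of \cite{BBPS} with goal $\lambda/\alpha$ and terminal rewards $\zeta_k/\alpha$. Equivalently, the discount rate is $1$, the goal and the rewards are fixed, and all sojourn times are multiplied by $\alpha$.

\medskip
\noindent\textbf{Value of the game:} The upper and lower values are
\[
\overline{\mathbb J}_\alpha(\lambda):=\inf_{\sigma^1}\sup_{\sigma^2}\Pp^{\sigma^1,\sigma^2}(G_\alpha\le\lambda),\qquad
\underline{\mathbb J}_\alpha(\lambda):=\sup_{\sigma^2}\inf_{\sigma^1}\Pp^{\sigma^1,\sigma^2}(G_\alpha\le\lambda).
\]
For a continuous function $U$ on $[0,1]$, we also consider the game in which Player 1 minimizes and Player 2 maximizes $\E\,U(G_\alpha)$.

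Define $G^N_\alpha$ by \eqref{total} with $\tau\wedge N$ and $\zeta I_{\{\tau<N\}}$ in place of $\tau$ and $\zeta$. Under all strategies,
\begin{equation}\label{tail}
0\le G_\alpha-G_\alpha^N\le e^{-\alpha T_N},\qquad \E\,e^{-\alpha T_N}\le b(\alpha)^N,
\end{equation}
where $b(\alpha):=\max_\omega\int e^{-\alpha\theta}\,dQ_\alpha(\cdot\mid\omega)<1$. Dominated convergence gives $b(\alpha)\le1-\alpha m_0+o(\alpha)$.

The next proposition is standard; compare \cite{BBPS,ZXL}. The symbol $\val$ denotes the value of a matrix game in which $a$ is chosen by the minimizer.

\begin{prop}\label{value}
For continuous $U$, the game with payoff $\E\,U(G_\alpha)$ has a value $V_\alpha(U)$. Both players have $\eps$-optimal strategies that consist of a randomized history-dependent policy and a non-randomized stopping time.
\end{prop}

\begin{proof}
By \eqref{tail}, it suffices to treat the payoff $U(G^N_\alpha)$. By Bayes' formula, the conditional law of the hidden states given $H_n$ and the seeds is a Borel function of $H_n$ that does not depend on the strategies. Let $L_{k,n}$ be the conditional expected payoff given $H_n$ if Player $k$ ends the game at epoch $n$. Let $u_N$ be the conditional expected payoff given $H_N$ if nobody stops before $N$. Define backwards
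\begin{equation}\label{backward}
\tilde u_n:=\val_{a,b}\E[u_{n+1}\mid H_n,a,b],\qquad u_n:=\min\{L_{1,n},\max\{L_{2,n},\tilde u_n\}\},
\end{equation}
omitting $L_{k,n}$ if Player $k$ may not stop. Player 1 stops when $L_{1,n}<\max\{L_{2,n},\tilde u_n\}$, and Player 2 stops when $L_{2,n}>\tilde u_n$. Each plays a Borel selection of optimal mixed actions. Against any opponent, Player 1's rule makes $u_n$, frozen at the conditional payoff when the game ends, a supermartingale. Player 2's rule makes it a submartingale. Hence both guarantee $u_0$.
\end{proof}

The limit theorem holds under either of the following assumptions.

\begin{assumption}\label{A1}
\begin{enumerate}
\item[(a)] The kernel $Q(\cdot\mid x,y,a,b)$ does not depend on $a$, or it does not depend on $b$.
\item[(b)] Rare transitions are visible. That is, for each $(x,a,b)$ there is a Borel set of pairs $(\theta,x')$ which has probability $0$ under $Q(\cdot\mid x,y,a,b)$ for all $y$, and probability $1$ under $Q'(\cdot\mid x,y,a,b)$ whenever $f(x,y,a,b)>0$.
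\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
There is a single decision maker: the other player has one action and may not stop.
\end{assumption}

\begin{rem}
Under Assumption \ref{A1}, the data $r$, $f$ and $Q'$ may depend on both actions and on the hidden state. Part (b) holds if $f=0$. It also covers the case in which all rare transitions are failures that lead to $D$, since these can be redirected to a new state of $D$.
\end{rem}

\subsection{Sampled game and filtering process}

Fix a continuous $U:[0,1]\to[0,1]$ and an integer $M>\|f\|$. Put $J:=M^2$ and $\eps:=M\alpha$, and assume $\eps\le1/2$. Define
\[
Q^0:=Q,\qquad Q^1:=(1-f/M)\,Q+(f/M)\,Q'.
\]
Then $Q_\alpha=(1-\eps)Q^0+\eps Q^1$. We may therefore generate the $n$-th transition by drawing, after the actions, an independent \emph{mark} $\xi_n\in\{0,1\}$ with mean $\eps$, and then using $Q^{\xi_n}$. The \emph{record} $W_n$ is the list of the $\omega_i$ with $i<n$ and $\xi_i=1$. Let $\rho$ be the first $n$ at which the record has length $J$.

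For a record $w=(\omega^1,\dots,\omega^j)$ and $z\in[0,1]$, put $t_i:=M^{-1}\sum_{l\le i}m(\omega^l)$ and
\[
\Phi(w,z):=\sum_{i=1}^j\bigl(e^{-t_{i-1}}-e^{-t_i}\bigr)r(\omega^i)+e^{-t_j}z .
\]
The sampled reward is $\widehat G:=\Phi(W_\tau,\zeta)$ if $\tau<\rho$, and $\widehat G:=\Phi(W_\rho,0)$ otherwise. In words, the clock runs only during marked stages. The \emph{sampled game} has payoff $\E\,U(\widehat G)$. When we work under Assumption \ref{A1}, each mark is announced to both players after the transition. When we work under Assumption \ref{A2}, the marks are hidden. Truncation at epoch $N$ affects the payoff only if $\rho>N$, so the proof of Proposition \ref{value} shows that this game has a value $\widehat V_{M,\eps}$. For fixed $M$, the sampled game depends on $\alpha$ only through $\eps$.

The extended state $(X_n,Y_n,W_n)$ lies in one of the finite sets $E_j:=X\times Y\times K^j$. Its initial law is $\eta_0:=\delta_{x_0}\otimes Q_0$. Write $s=(\theta,x')$ for a signal, and let $\nu$ be the sum of the signal marginals of all the measures $Q(\cdot\mid\omega)$ and $Q'(\cdot\mid\omega)$. For $i=0,1$, let $P^i_{ab}(s)(e,e')$ be the $\nu$-density of producing the signal $s$ and moving from the extended state $e$ to $e'$, given the actions $a,b$ and the mark $i$. Thus $P^0_{ab}(s)$ leads from $E_j$ to $E_j$, and $P^1_{ab}(s)$ leads from $E_j$ to $E_{j+1}$.

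Let $|\cdot|$ be the $\ell^1$ norm. If the extended state has law $\eta$ and the mark is $i$, then the signal has density $|\eta P^i_{ab}(s)|$, and the new filter is the normalization of $\eta P^i_{ab}(s)$. We extend every function of a probability vector to the nonnegative cone by positive homogeneity. The expectation of a function $u$ of the new filter is then
\[
(\mathcal P^i_{ab}u)(\eta):=\int u\bigl(\eta P^i_{ab}(s)\bigr)\,\nu(ds).
\]
By dominated convergence, $\mathcal P^i_{ab}$ preserves continuity. It also preserves the property of being $1$-Lipschitz on the cone, because $\int|(\eta-\eta')P^i_{ab}(s)|\,\nu(ds)\le|\eta-\eta'|$. Finally, put
\[
L_k(\eta):=\sum_{x,y,w}\eta(x,y,w)\,U\bigl(\Phi(w,\zeta_k(x,y))\bigr),\qquad k=1,2.
\]
If Player 1 may not stop, put $L_1(\eta):=|\eta|$ instead. If Player 2 may not stop, put $L_2:=0$.

\begin{prop}\label{shapley}
If the marks are public, then $\widehat V_{M,\eps}=v^0_\eps(\eta_0)$. Here $v^J_\eps(\eta):=\sum\eta(x,y,w)U(\Phi(w,0))$, and for $j<J$ the function $v^j_\eps$ on $\R_+^{E_j}$ is $1$-Lipschitz and satisfies
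\begin{equation}\label{dp}
v^j_\eps=\min\Bigl\{L_1,\max\Bigl\{L_2,\ \val_{a,b}\bigl[(1-\eps)\mathcal P^0_{ab}v^j_\eps+\eps\,\mathcal P^1_{ab}v^{j+1}_\eps\bigr]\Bigr\}\Bigr\}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{backward}, the values of the truncated sampled games are obtained by iterating the right side of \eqref{dp} from zero. The iterates are $1$-Lipschitz, since $\min$, $\max$ and $\val$ preserve this property. The iteration is a contraction of ratio $1-\eps/2$ for the norm $\max_{j<J}2^{j}\sup_{|\eta|=1}|v^j(\eta)|$. Its limit has the stated properties.
\end{proof}

\section{Existence of the limit value}

We first prove two convergence lemmas, one for each assumption.

For the first, let $Z$ and $C$ be compact metric spaces. Let $P$ be a stochastic kernel on $Z$ given $Z\times C$ such that $Pu$ is continuous whenever $u$ is. Let $L_0\le L_1$ be continuous functions on $Z$, and let $\psi_\eps$ be continuous functions on $Z\times C$ that converge uniformly to $\psi$ as $\eps\to0$. Call a finite measure $\mu$ on $Z\times C$ \emph{invariant} if $\int(Pu(z,c)-u(z))\,d\mu=0$ for all continuous $u$. Without the constraints $L_0$ and $L_1$, the following characterization is that of Renault and Venel \cite{RV}.

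\begin{lem}\label{obstacle}
Suppose that the functions $v_\eps$ are equicontinuous and satisfy
\begin{equation}\label{obs}
v_\eps(z)=\min\Bigl\{L_1(z),\max\Bigl\{L_0(z),\ \max_{c\in C}\bigl[\eps\psi_\eps(z,c)+(1-\eps)Pv_\eps(z,c)\bigr]\Bigr\}\Bigr\}.
\end{equation}
Then $v_\eps$ converges uniformly as $\eps\to0$. The limit is the smallest continuous function $w$ such that
\begin{enumerate}
\item[(i)] $w\ge L_0$;
\item[(ii)] $Pw(z,c)\le w(z)$ for all $c$, whenever $w(z)<L_1(z)$;
\item[(iii)] $\int(\psi-w)\,d\mu\le0$ for every invariant $\mu$ whose support lies in $\{w<L_1\}\times C$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $L_0\le v_\eps\le L_1$. By the Arzel\`a--Ascoli theorem, it suffices to show that every uniform limit point $v$ satisfies (i)--(iii) and lies below every continuous solution $w$ of (i)--(iii). Below, $\eps\to0$ along a sequence on which $v_\eps\to v$.

Clearly $v$ satisfies (i). On a compact subset of $\{v<L_1\}$ we have $v_\eps<L_1$ for small $\eps$. Hence $v_\eps\ge\eps\psi_\eps+(1-\eps)Pv_\eps$ there, for every $c$. Letting $\eps\to0$ gives (ii). Integrating against an invariant $\mu$ as in (iii) gives $\int v_\eps\,d\mu\ge\int\psi_\eps\,d\mu$, and (iii) follows.

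Now suppose that $\Delta:=\max(v-w)>0$, with the maximum attained at $z_0$. Let $F:=\{v-w\ge\Delta/2\}$. On this compact set, $w<L_1$ and $v\ge L_0+\Delta/2$. So $v_\eps>L_0$ on $F$ for small $\eps$. Let $c_\eps(z)$ be a Borel maximizer in \eqref{obs}, and put $d_\eps:=v_\eps-w$. By \eqref{obs} and (ii),
\begin{equation}\label{diff}
d_\eps(z)\le\eps\bigl(\psi_\eps(z,c_\eps(z))-w(z)\bigr)+(1-\eps)Pd_\eps(z,c_\eps(z)),\qquad z\in F.
\end{equation}
Let $(z_n)$ be the Markov chain that starts at $z_0$ and uses the control $c_\eps$. Let $\kappa$ be its exit time from $F$, and put
\[
\mu_\eps:=\E\sum_{n<\kappa}\eps(1-\eps)^n\delta_{(z_n,c_\eps(z_n))}.
\]
Iterating \eqref{diff}, with the convention $(1-\eps)^\infty=0$, we get
\[
d_\eps(z_0)\le\int(\psi_\eps-w)\,d\mu_\eps+\E\bigl[(1-\eps)^\kappa d_\eps(z_\kappa)\bigr]
\le\int(\psi-w)\,d\mu_\eps+\frac\Delta2+o(1).
\]
The measures $\mu_\eps$ have mass at most one and are carried by $F\times C$. For continuous $u$, telescoping gives
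\[
\int\bigl(u-(1-\eps)Pu\bigr)\,d\mu_\eps=\eps\Bigl(u(z_0)-\E\bigl[(1-\eps)^\kappa u(z_\kappa)\bigr]\Bigr)\longrightarrow0 .
\]
Thus every weak limit point of $(\mu_\eps)$ is invariant and supported in $F\times C$. By (iii), $\Delta\le\Delta/2$, which is a contradiction.
\end{proof}

For the second lemma, let $E$ and $C$ be finite sets, and let $\nu$ be a finite measure on a Borel space of signals. For $c\in C$ and $i=0,1$, let $g^i_c\in\R^E_+$, and let $P^i_c(s)$ be nonnegative $E\times E$ matrices that are Borel in $s$. Assume that, for some vector $h\ge\mathbf 1$,
\begin{equation}\label{sub}
g^i_c+\int P^i_c(s)\mathbf 1\,\nu(ds)\le\mathbf 1,\qquad
\int P^0_c(s)h\,\nu(ds)\le h,\qquad
\int P^1_c(s)h\,\nu(ds)\le\frac h2 .
\end{equation}
For $t\in[0,1]$, put $g^t_c:=(1-t)g^0_c+tg^1_c$ and $P^t_c:=(1-t)P^0_c+tP^1_c$, and define
\[
(S_tu)(\eta):=\max_{c\in C}\Bigl\{\langle\eta,g^t_c\rangle+\int u\bigl(\eta P^t_c(s)\bigr)\,\nu(ds)\Bigr\}.
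\]
Let $\mathcal K$ be the set of convex, positively homogeneous, nondecreasing functions $u$ on $\R^E_+$ with $0\le u(\eta)\le|\eta|$. They are $1$-Lipschitz, since $u(\eta)\le u(\eta')+u((\eta-\eta')^+)$. We also write $h$ for the function $\eta\mapsto\langle\eta,h\rangle$, and put $\|u\|_h:=\sup_{\eta\ne0}|u(\eta)|/h(\eta)$. The set $\mathcal K$ is compact for this norm. By \eqref{sub}, $S_t$ maps $\mathcal K$ into itself, and for $u,u'\in\mathcal K$ and $d\ge0$,
\begin{gather}
u\le u'+dh\quad\Longrightarrow\quad S_tu\le S_tu'+(1-t/2)\,dh,\label{contr}\\
\|S_tu-S_{t'}u\|_h\le2|t-t'|.\label{cont}
\end{gather}
In particular, $S_t$ has a unique fixed point $v_t\in\mathcal K$ for each $t>0$.

\begin{lem}\label{window}
\begin{enumerate}
\item[(a)] Let $n$ and $l$ be positive integers, and suppose that $\delta:=nlt\le1$. Then, for every $u\in\mathcal K$,
\begin{equation}\label{key}
S_t^{\,nl}u\le\frac1n\sum_{j=0}^{n-1}S_0^{\,jl}\,S_{nt}^{\,l}\,S_0^{\,(n-1-j)l}u+4\delta^2h .
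\end{equation}
\item[(b)] The functions $v_t$ converge in $\mathcal K$ as $t\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Put $N:=nl$ and fix $\eta$. A \emph{plan} is a sequence of Borel maps $c_i=c_i(s_1,\dots,s_{i-1})\in C$, $1\le i\le N$. Given a plan and $\xi\in\{0,1\}^N$, define
\[
\eta^\xi_i:=\eta P^{\xi_1}_{c_1}(s_1)\cdots P^{\xi_i}_{c_i}(s_i),\qquad
\Gamma(\xi):=\sum_{i=1}^N\int\langle\eta^\xi_{i-1},g^{\xi_i}_{c_i}\rangle\,d\nu^{\otimes(i-1)} .
\]
For a probability $p$ on $\{0,1\}^N$, let
\[
\Pi(p):=\sum_\xi p(\xi)\Gamma(\xi)+\int u\Bigl(\sum_\xi p(\xi)\eta^\xi_N\Bigr)\,d\nu^{\otimes N}.
\]
The function $\Pi$ is convex because $u$ is convex. By \eqref{sub}, $\Gamma(\xi)+\int|\eta_N^\xi|\,d\nu^{\otimes N}\le|\eta|$. Hence
\begin{equation}\label{lip}
|\Pi(p)-\Pi(p')|\le|\eta|\,|p-p'| .
\end{equation}

For $\mathbf t\in[0,1]^N$, let $p_{\mathbf t}$ be the law of independent bits with means $t_1,\dots,t_N$. Averaging under $p_{\mathbf t}$ replaces $P^{\xi_i}$ and $g^{\xi_i}$ by $P^{t_i}$ and $g^{t_i}$. Backward induction therefore gives
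\[
\Pi(p_{\mathbf t})\le(S_{t_1}\cdots S_{t_N}u)(\eta),
\]
with equality for a plan that picks a maximizer at each step. Fix a plan that gives equality for $\mathbf t^*:=(t,\dots,t)$.

For $0\le j<n$, let $\mathbf t^j$ equal $nt$ on the window $\{jl+1,\dots,(j+1)l\}$ and $0$ elsewhere. The average of the vectors $\mathbf t^j$ is $\mathbf t^*$, and each has coordinate sum $\delta$. For any $\mathbf t$ with sum $\delta$, let $q_{\mathbf t}$ give mass $1-\delta$ to the zero vector and mass $t_i$ to the $i$-th unit vector $e_i$. Then
\[
q_{\mathbf t}(0)\le p_{\mathbf t}(0),\qquad
q_{\mathbf t}(e_i)-p_{\mathbf t}(e_i)=t_i\Bigl(1-\prod_{k\ne i}(1-t_k)\Bigr)\le t_i\delta .
\]
So $|p_{\mathbf t}-q_{\mathbf t}|\le2\delta^2$. Since $q_{\mathbf t}$ is affine in $\mathbf t$, we obtain $|p_{\mathbf t^*}-n^{-1}\sum_jp_{\mathbf t^j}|\le4\delta^2$. By \eqref{lip} and convexity,
\[
(S_t^Nu)(\eta)=\Pi(p_{\mathbf t^*})\le\frac1n\sum_j\Pi(p_{\mathbf t^j})+4\delta^2|\eta| .
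\]
This implies \eqref{key}.

(b) Let $v$ and $w$ be limit points of $(v_t)$ as $t\to0$. By \eqref{contr} and \eqref{cont}, $S_0w=w$. Let $\Delta\ge0$ be the least number with $v\le w+\Delta h$. By compactness and symmetry, it suffices to prove $\Delta=0$.

Fix $t'>0$ and an integer $l\ge1$ with $lt'\le1$. Let $t\to0$ along a sequence on which $v_t\to v$, and take $n:=\lfloor t'/t\rfloor$, so that $nt\to t'$. Apply \eqref{key} to $u=v_t$. The left side equals $v_t$. On the right side we have $v_t\le w+(\Delta+o(1))h$, and every bound of the form $w+dh$ is preserved by $S_0$. Using \eqref{contr} for the middle factor, we see that each term of the sum is at most
\[
w+\Bigl(\|S_{nt}^{\,l}w-w\|_h+(1-nt/2)^l(\Delta+o(1))\Bigr)h,
\]
uniformly in $j$. By \eqref{contr} and \eqref{cont}, the norm here tends to $\|S_{t'}^{\,l}w-w\|_h$, which is at most $2\|w-v_{t'}\|_h$. Consequently,
\[
\Delta\le(1-t'/2)^l\Delta+2\|w-v_{t'}\|_h+4(lt')^2 .
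\]
Now fix $\delta\in(0,1)$. Let $t'\to0$ along a sequence on which $v_{t'}\to w$, with $l:=\lfloor\delta/t'\rfloor$. We get $(1-e^{-\delta/2})\Delta\le4\delta^2$. Dividing by $\delta$ and letting $\delta\to0$ gives $\Delta=0$.
\end{proof}

Our main result is the following.

\begin{thm}\label{main}
Consider the finite model of Section 2, and suppose that Assumption \ref{A1} or Assumption \ref{A2} holds.
\begin{enumerate}
\item[(a)] For every continuous $U:[0,1]\to\R$, the limit $V(U):=\lim_{\alpha\to0}V_\alpha(U)$ exists.
\item[(b)] There is a distribution function $\mathbb J$ such that
\[
\lim_{\alpha\to0}\underline{\mathbb J}_\alpha(\lambda)=\lim_{\alpha\to0}\overline{\mathbb J}_\alpha(\lambda)=\mathbb J(\lambda)
\]
at every continuity point $\lambda$ of $\mathbb J$, and hence for all but countably many $\lambda$.
\item[(c)] Under Assumption \ref{A2}, let $\mathcal L_\alpha$ be the closure of the set of laws of $G_\alpha$ over all strategies. As $\alpha\to0$, $\mathcal L_\alpha$ converges in the Hausdorff metric induced by the $1$-Wasserstein distance. Hence the optimal value of every weakly continuous functional of the law of $G_\alpha$ converges.
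\end{enumerate}
\end{thm}

Part (c) covers, for example, conditional value-at-risk and mean--variance criteria. For the proof we need two lemmas that relate the sampled game to the original one.

\begin{lem}\label{sampling}
Whether the marks are public or hidden,
\[
\lim_{M\to\infty}\ \limsup_{\alpha\to0}\ \sup_{\sigma^1,\sigma^2}\E\,|G_\alpha-\widehat G|=0 .
\]
\end{lem}

\begin{proof}
Fix $\ell\ge1$ and put $N:=\lceil\ell/\alpha\rceil$, so that $\alpha N\le2\ell$. Write $r_n:=r(\omega_n)$, $\tau':=\tau\wedge N$ and $\zeta':=\zeta I_{\{\tau<N\}}$. For a sequence $\vartheta$ of nonnegative durations, put $t_n:=\sum_{i<n}\vartheta_i$ and
\[
\Lambda(\vartheta):=\sum_{n<\tau'}e^{-t_n}(1-e^{-\vartheta_n})r_n+e^{-t_{\tau'}}\zeta',\qquad
\Lambda_0(\vartheta):=\sum_{n<\tau'}e^{-t_n}\vartheta_nr_n+e^{-t_{\tau'}}\zeta'.
\]
Let $\bar\vartheta_n:=\alpha m(\omega_n)$, with partial sums $\bar t_n$, and let
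\[
\Delta(\vartheta):=\max_{n\le N}\ \max\Bigl\{\Bigl|\sum_{i<n}(\vartheta_i-\bar\vartheta_i)\Bigr|,\ \Bigl|\sum_{i<n}(\vartheta_i-\bar\vartheta_i)r_i\Bigr|\Bigr\}.
\]
Since $0\le x-(1-e^{-x})\le x(1-e^{-x})$ for $x\ge0$, we have
\[
|\Lambda(\vartheta)-\Lambda_0(\vartheta)|\le\max_{n<N}\vartheta_n\le\alpha m_1+2\Delta(\vartheta).
\]
Summation by parts gives $|\sum_{n<\tau'}e^{-t_n}(\vartheta_n-\bar\vartheta_n)r_n|\le\Delta(\vartheta)$. Also $|e^{-t_n}-e^{-\bar t_n}|\le\Delta(\vartheta)$ for $n\le N$, and $m_0\ell\le\bar t_N\le2\ell m_1$. Therefore
\begin{equation}\label{det}
|\Lambda(\vartheta)-\Lambda_0(\bar\vartheta)|+e^{-t_N}\le\alpha m_1+(5+2\ell m_1)\Delta(\vartheta)+e^{-m_0\ell}.
\end{equation}

Take $\vartheta^1_n:=\alpha\Theta_{n+1}$ and $\vartheta^2_n:=\xi_nm(\omega_n)/M$. The reward $G_\alpha$ differs from $\Lambda(\vartheta^1)$ by at most the corresponding $e^{-t_N}$. On $\{\rho>N\}$ the same is true of $\widehat G$ and $\Lambda(\vartheta^2)$. By Markov's inequality, $\Pp(\rho\le N)\le\eps N/J\le2\ell/M$. So \eqref{det} yields
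\begin{equation}\label{err}
\E\,|G_\alpha-\widehat G|\le\frac{2\ell}M+2\alpha m_1+2e^{-m_0\ell}+(5+2\ell m_1)\bigl(\E\Delta(\vartheta^1)+\E\Delta(\vartheta^2)\bigr).
\end{equation}

Consider the filtration generated by the seeds and by all variables, hidden or not, up to and including $\omega_n$. The variables $\vartheta^2_n-\bar\vartheta_n=(\xi_n-\eps)m(\omega_n)/M$ are martingale differences with variance at most $\alpha m_1^2/M$. Doob's inequality gives $\E\Delta(\vartheta^2)\le4m_1\sqrt{2\ell/M}$.

The conditional mean of $\Theta_{n+1}$ is $m(\omega_n)+O(\alpha)$. Let $\chi(c)$ be the largest mean of $(\theta-c)^+$ under the finitely many laws $Q(\cdot\mid\omega)$ and $Q'(\cdot\mid\omega)$. Then $\chi(c)\to0$ as $c\to\infty$. Apply Doob's inequality to the centered variables $\Theta_{n+1}\wedge c$, and bound the remainder in $L^1$. This gives
\[
\E\Delta(\vartheta^1)\le4\alpha c\sqrt N+4\alpha N\chi(c)+O(\alpha^2N).
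\]
Hence $\E\Delta(\vartheta^1)\to0$ as $\alpha\to0$, uniformly in the strategies. In \eqref{err}, let $\alpha\to0$, then $M\to\infty$, and then $\ell\to\infty$.
\end{proof}

\begin{lem}\label{transfer}
Under Assumption \ref{A1} or Assumption \ref{A2},
\[
\lim_{M\to\infty}\ \limsup_{\alpha\to0}\ \bigl|V_\alpha(U)-\widehat V_{M,M\alpha}\bigr|=0 .
\]
\end{lem}

\begin{proof}
Under Assumption \ref{A2} the marks are hidden, so the two games have the same strategies. The claim follows from Lemma \ref{sampling} and the uniform continuity of $U$.

Under Assumption \ref{A1}, let $\mathcal G$ be the game with public marks and payoff $U(G_\alpha)$. By Lemma \ref{sampling}, it suffices to compare its value with $V_\alpha(U)$. Let $\mathcal G'$ be the game with the same payoff in which a different bit is announced after each transition. This bit equals $1$ after a rare transition. After a frequent transition it is drawn independently with mean $\eps$. Both games have values, by the proof of Proposition \ref{value}.

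By Assumption \ref{A1}(b), a player of the original game can simulate the bits of $\mathcal G'$ from the observed history and his seed. His opponent then acts as a player of $\mathcal G'$ who ignores the bits. So whatever a player guarantees in $\mathcal G'$, he also guarantees in the original game. Hence $\mathcal G'$ has value $V_\alpha(U)$.

The games $\mathcal G$ and $\mathcal G'$ have the same strategies. In both, the transition is rare with probability $\alpha f(\omega_n)$, and the bit is then $1$. Otherwise the transition has law $Q$, and the bit is conditionally independent of it. The mean of this bit is $\eps$ in $\mathcal G'$, while in $\mathcal G$ it is
\[
p=\frac{\eps-\alpha f(\omega_n)}{1-\alpha f(\omega_n)},\qquad\text{so that}\quad 0\le\eps-p\le\alpha\|f\| .
\]
The relative entropy of one step of $\mathcal G$ with respect to $\mathcal G'$ is thus at most
\[
\frac{(\eps-p)^2}{\eps(1-\eps)}\le\frac{2\alpha\|f\|^2}{M}.
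\]
Take $N:=\lceil\ell/\alpha\rceil$ with $\ell\ge1$. By the chain rule and Pinsker's inequality, under any pair of strategies the expectations of $U(G^N_\alpha)$ in the two games differ by at most $\|f\|\sqrt{2\ell/M}$. By \eqref{tail}, $\E(G_\alpha-G_\alpha^N)\le e^{-m_0\ell}+o(1)$ in both games. Let $\alpha\to0$, then $M\to\infty$, and then $\ell\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
(a) After an increasing affine change, $U$ takes values in $[0,1]$. We show that $\widehat V_M:=\lim_{\eps\to0}\widehat V_{M,\eps}$ exists for each $M$. Lemma \ref{transfer} then implies that the upper and lower limits of $V_\alpha(U)$ coincide, and that
\begin{equation}\label{formula}
V(U)=\lim_{M\to\infty}\widehat V_M .
\end{equation}

Suppose that Assumption \ref{A1} holds. We prove by downward induction on $j$ that the functions $v^j_\eps$ of Proposition \ref{shapley} converge uniformly on the simplex $Z$ of probabilities on $E_j$. The function $v^J_\eps$ does not depend on $\eps$. Assume that $v^{j+1}_\eps$ converges. Equation \eqref{dp} is unchanged if $L_2$ is replaced by $L_0:=\min\{L_1,L_2\}$. If $Q$ does not depend on $a$, then neither does $\mathcal P^0_{ab}$. Let $C$ be the set of mixed actions of Player 2, and put
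\[
Pu(\eta,c):=\sum_bc(b)(\mathcal P^0_{ab}u)(\eta),\qquad
\psi_\eps(\eta,c):=\min_a\sum_bc(b)(\mathcal P^1_{ab}v^{j+1}_\eps)(\eta).
\]
Then \eqref{dp} takes the form \eqref{obs}. The functions $\psi_\eps$ converge uniformly, and the functions $v^j_\eps$ are $1$-Lipschitz. Lemma \ref{obstacle} completes the induction step. If instead $Q$ does not depend on $b$, we use the identity
\[
\min\{L_1,\max\{L_0,u\}\}=\max\{L_0,\min\{L_1,u\}\}
\]
and apply the same argument to $-v^j_\eps$, with the constraints $-L_1\le-L_0$.

Suppose that Assumption \ref{A2} holds. Replacing $U$ by $1-U$ if necessary, we may assume that the decision maker maximizes. Let $E:=\bigcup_{j<J}E_j$, and let $h:=2^{J-j}$ on $E_j$. Let $C$ consist of his actions and, if he may stop, of the decision to stop.
\begin{itemize}
\item For the decision to stop, let $P^0_c=P^1_c=0$, and let $g^0_c=g^1_c$ be the vector of stopping payoffs.
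\item For an action, let $P^0_c$ and $P^1_c$ be the matrices of Section 2.1 restricted to $E$, and let $g^0_c=0$. On $E_{J-1}$, let $g^1_c$ be the payoff $U(\Phi(w',0))$, where $w'$ is the record completed by the current stage. Elsewhere let $g^1_c=0$.
\end{itemize}
Then \eqref{sub} holds. Since the marks are hidden, the unnormalized filter on $E$ is updated by $P^\eps_c(s)$. So the sampled problem truncated at epoch $N$ has value $(S_\eps^N0)(\eta_0)$, and $\widehat V_{M,\eps}=v_\eps(\eta_0)$. This converges by Lemma \ref{window}(b).

(b) Put $F^-(\lambda):=\liminf_{\alpha\to0}\underline{\mathbb J}_\alpha(\lambda)$ and $F^+(\lambda):=\limsup_{\alpha\to0}\overline{\mathbb J}_\alpha(\lambda)$. These functions are nondecreasing, and $F^-\le F^+$. For $\lambda<\lambda'$, choose a continuous $U$ with $I_{(-\infty,\lambda]}\le U\le I_{(-\infty,\lambda']}$. By (a),
\[
F^+(\lambda)\le V(U)\le F^-(\lambda').
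\]
Define $\mathbb J(\lambda):=\inf_{\lambda'>\lambda}F^-(\lambda')$. This function is nondecreasing and right-continuous. It equals $0$ for $\lambda<0$ and $1$ for $\lambda\ge1$. Moreover, $\mathbb J(\lambda-)\le F^-(\lambda)\le F^+(\lambda)\le\mathbb J(\lambda)$, which proves (b).

(c) Strategies can be mixed by means of the seed, so $\mathcal L_\alpha$ is convex and compact. Put $\phi_\alpha(U):=\max_{p\in\mathcal L_\alpha}\int U\,dp$. This equals $V_\alpha(U)$ or $-V_\alpha(-U)$, according to which player makes the decisions. Let $\mathcal U$ be the compact set of $1$-Lipschitz functions with $U(0)=0$. By Kantorovich duality and the minimax theorem, the Hausdorff distance between $\mathcal L_\alpha$ and $\mathcal L_{\alpha'}$ equals $\sup_{\mathcal U}|\phi_\alpha-\phi_{\alpha'}|$. The functions $\phi_\alpha$ are $1$-Lipschitz for the supremum norm and converge pointwise by (a). Hence they converge uniformly on $\mathcal U$. So $(\mathcal L_\alpha)$ is Cauchy in a complete metric space. The last assertion follows because a continuous functional on the compact space of laws is uniformly continuous.
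\end{proof}

\begin{rem}
By Proposition \ref{value}, the proof of (b) also applies, with the same limit, if the players are restricted to non-randomized stopping times as in \cite{BBPS}. Under Assumption \ref{A1}, the proof also describes the limit. It is given by \eqref{formula}, where $\widehat V_M$ is found by solving $M^2$ successive systems of the form (i)--(iii) in Lemma \ref{obstacle}. None of these systems involves the discount rate.
\end{rem}

\section{Counterexamples}

All sojourn times in this section equal one. Assumption \ref{A1}(a) cannot be removed from Theorem \ref{main}(a), because Ziliotto's game \cite{Z} is a model with $f=0$ and no stopping in which $V_\alpha(U)$ diverges for an affine $U$. We now show that Assumption \ref{A1}(b) cannot be removed either, even if nobody controls the state. The example is a game version of Shiryaev's detection problem \cite{S}. The first player to raise an alarm wins if a hidden change has occurred, and loses otherwise.

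\begin{prop}\label{twostop}
There is a model with two observable states, two hidden states and one action for each player, in which both players may stop, such that for every $\lambda\in(0,1/4)$,
\[
\liminf_{\alpha\to0}\overline{\mathbb J}_\alpha(\lambda)\le\frac{1+2\lambda}3<\frac12\le\limsup_{\alpha\to0}\underline{\mathbb J}_\alpha(\lambda).
\]
\end{prop}

\begin{proof}
Let $X=Y=\{0,1\}$, $D=\emptyset$, $Y_0=0$ and $f=1$. A frequent transition keeps the hidden state, and a rare transition sets it to $1$. The next observable state is $1$ surely if the new hidden state is $1$, and with probability $1/4$ otherwise. Let $r=0$, $\zeta_1(x,y)=y$ and $\zeta_2(x,y)=1-y$.

The posterior odds of $\{Y_n=1\}$ are reset to $0$ by the observation $0$. The observation $1$ maps the odds $o$ to $4(o+\alpha)/(1-\alpha)$. Let $o_k(\alpha)$ be the $k$-th iterate of this map, starting from $0$. It is increasing in $k$ and continuous in $\alpha$, with $o_k(0)=0$ and $o_k(\alpha)\ge4^k\alpha$. So there are $\alpha_k,\alpha'_k\in(0,4^{-k}]$ with $o_k(\alpha_k)=1$ and $o_k(\alpha_k')=1/2$.

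For $\alpha=\alpha_k$, let Player 2 stop when the odds first equal $1$. Until then they are smaller than $1$. Whoever ends the game, the conditional probability of $\{\zeta=1\}$ is at most $1/2$. Hence $\underline{\mathbb J}_{\alpha_k}(\lambda)\ge1/2$.

For $\alpha=\alpha'_k$, let Player 1 stop when the odds first exceed $1/2$. At that epoch they equal $o_{k+1}(\alpha)\ge2$. Whoever ends the game, the conditional probability of $\{\zeta=1\}$ is at least $2/3$. Let $\kappa$ be the first $n$ with $Y_n=1$. Then $\tau\le\kappa+k$, so
\[
\Pp(G_\alpha>\lambda)\ge\tfrac23\,\Pp\bigl(\alpha(\kappa+k)<\log(1/\lambda)\bigr).
\]
As $k\to\infty$, $\alpha k\to0$ and $\alpha\kappa$ converges in law to a standard exponential variable. The right side therefore tends to $\frac23(1-\lambda)$.
\end{proof}

The next result shows that the exponent of $\alpha$ in \eqref{kernel} is critical. The device of lowering a risk by waiting for a run of favorable signals is taken from \cite{Z,RZ}.

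\begin{prop}\label{order}
Let $\gamma\in(1/2,1)$, and replace $\alpha f$ by $\alpha^\gamma f$ in \eqref{kernel}. Then there is a finite model satisfying Assumption \ref{A2} in which the optimal risk probability has no limit for any $\lambda\in[1-e^{-1},1-e^{-2}]$.
\end{prop}

\begin{proof}
Put $\beta:=2-2\gamma\in(0,1)$. For a large constant $R$, put $p:=R^{-(1-\beta)}\le1/2$ and $q:=R^{-\beta}$. Write $N:=1/\alpha$ and $\delta:=\alpha^\gamma/64$, so that $\delta^2=N^{\beta-2}/64^2$.

Player 1 operates a machine and may not stop. The hidden state says whether the machine is damaged and whether the repair tool is jammed. Initially the machine is undamaged and the tool is jammed. Each stage has three steps.
\begin{enumerate}
\item The player may attempt a repair. If the tool is jammed, the attempt sends the system to $D$. Otherwise it removes any damage and jams the tool.
\item An unobserved shock occurs with probability $\delta$. This is the rare transition. It damages an undamaged machine, and sends a damaged one to $D$.
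\item A coin with probability $p$ of heads is tossed and observed. Tails jams the tool. Heads frees a jammed tool with probability $1-q$, without the player seeing the result.
\end{enumerate}
Let $r=1$ outside $D$, and let $\tau_D$ be the hitting time of $D$. Then $G_\alpha=1-e^{-\alpha\tau_D}$. For $\lambda$ in the stated range, the risk lies between $\Pp(\tau_D\le N)$ and $\Pp(\tau_D\le2N)$. Before $\tau_D$ the player observes only the coins, so the coins and his seed determine the planned repairs. Given these, the repairs fail independently. A repair that follows $i$ heads since the start, the last tail or the last repair fails with probability $q^i$.

First let $N=R^k$ with $k\to\infty$, and put $l:=\lceil64N^{1-\beta}\rceil$. The player works in cycles. In each cycle he waits $l$ stages, then waits for a new run of $k$ heads, and then repairs. The second waiting time $W$ has mean at most $p^{-k}/(1-p)\le2l$. The same bound holds for its remaining length at any time, so $\E W^2\le8l^2$ and $\E(l+W)^2\le13l^2$. A cycle leads to $D$ only if it contains two shocks or its repair fails. This has probability at most
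\[
\tfrac{13}2\delta^2l^2+q^k\le(8+o(1))N^{-\beta}.
\]
At most $2N/l+1\le N^\beta/32+1$ cycles start in the first $2N$ stages. So the optimal risk is at most $1/4+o(1)$.

Now let $N=R^{k+\beta}$ with $k\to\infty$, and put $c:=\min\{\beta,1-\beta\}^2/2$. Then
\[
q^k\ge N^{-\beta}R^{2c},\qquad Np^{k+1}\le N^\beta R^{-2c}.
\]
Put $n:=\lceil N^\beta R^{-c}\rceil$, and consider the first $\lfloor N\rfloor$ stages under any strategy. By Markov's inequality, with probability at least $1-R^{-c}$, at most $n$ of these stages are preceded by $k+1$ consecutive heads. Condition on such a sequence of coins and on the seed.

If at least $2n$ repairs are planned, then at least $n$ of them fail with probability at least $q^k$. The probability of avoiding $D$ is then at most $\exp(-R^c)$. Otherwise, take $3n$ disjoint blocks of $l':=\lfloor N/(3n)\rfloor$ consecutive stages. At least $n$ blocks contain no repair, and two shocks in such a block lead to $D$. Since $l'\to\infty$ and $\delta l'\to0$, each block contains at least two shocks with probability $(1+o(1))(\delta l')^2/2$. Moreover, $n(\delta l')^2/2\to R^c/(18\cdot64^2)$. Thus, uniformly in the strategy,
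\[
\Pp(\tau_D>N)\le R^{-c}+\exp\bigl(-R^c/(18\cdot64^2)\bigr)+o(1).
\]
For large $R$, the optimal risk along this sequence is at least $3/4-o(1)$.
\end{proof}

Finally, the limit in Theorem \ref{main} cannot in general be approached by strategies that do not depend on $\alpha$. This is in contrast with the expected reward criterion \cite{RSV}.

\begin{ex}\label{nouniform}
Let the hidden state $y\in\{0,1\}$ be constant, uniformly distributed and never observed. There are no actions to choose, and only Player 1 may stop. Let $r=1-y$, $\zeta_1=y$ and $0<\lambda<1/2$. Stopping at epoch $n$ gives $G_\alpha=1-e^{-\alpha n}$ if $y=0$, and $G_\alpha=e^{-\alpha n}$ if $y=1$. With $n=\lceil(\log2)/\alpha\rceil$ the risk is zero for small $\alpha$, so $\mathbb J(\lambda)=0$. Under a fixed strategy, however, $G_\alpha$ tends to $y$ on $\{\tau<\infty\}$ and equals $1-y$ on $\{\tau=\infty\}$. Since $\tau$ is independent of $y$, the risk of every fixed strategy tends to $1/2$.
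\end{ex}

\begin{thebibliography}{99}

\bibitem{BR} N. B\"auerle and U. Rieder. Partially observable risk-sensitive Markov decision processes. \emph{Mathematics of Operations Research}, 42(4):1180--1196, 2017.

\bibitem{BK} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1(3):197--208, 1976.

\bibitem{BBPS} A. Bhabak, B. Bose, C. Pal and S. Saha. Partially observable semi-Markov zero-sum stopping game with first-passage risk probability criterion. arXiv:2611.36582, 2026.

\bibitem{CLSZ} K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

\bibitem{DQ} F. Delebecque and J.-P. Quadrat. Optimal control of Markov chains admitting strong and weak interactions. \emph{Automatica}, 17(2):281--296, 1981.

\bibitem{FKR} J. A. Filar, D. Krass and K. W. Ross. Percentile performance criteria for limiting average Markov decision processes. \emph{IEEE Transactions on Automatic Control}, 40(1):2--10, 1995.

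\bibitem{MN} J.-F. Mertens and A. Neyman. Stochastic games. \emph{International Journal of Game Theory}, 10(2):53--66, 1981.

\bibitem{N1} I. Novikov. Limit value in zero-sum stochastic games with vanishing stage duration and public signals. arXiv:2407.16282, 2024.

\bibitem{N2} I. Novikov. Strategies in POMDPs with stage duration. arXiv:2603.16055, 2026.

\bibitem{R} J. Renault. Uniform value in dynamic programming. \emph{Journal of the European Mathematical Society}, 13(2):309--330, 2011.

\bibitem{RV} J. Renault and X. Venel. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. \emph{Mathematics of Operations Research}, 42(2):349--376, 2017.

\bibitem{RZ} J. Renault and B. Ziliotto. Hidden stochastic games and limit equilibrium payoffs. \emph{Games and Economic Behavior}, 124:122--139, 2020.

\bibitem{RSV} D. Rosenberg, E. Solan and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. \emph{Annals of Statistics}, 30(4):1178--1193, 2002.

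\bibitem{S} A. N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications}, 8(1):22--46, 1963.

\bibitem{VZ} X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. \emph{SIAM Journal on Control and Optimization}, 54(4):1983--2008, 2016.

\bibitem{WC} Q. Wei and X. Chen. Partially observable discrete-time stochastic games under risk probability criterion. \emph{International Journal of Game Theory}, 54(2):28, 2025.

\bibitem{WGGZ} X. Wen, X. Guo, X. Guo and Z. Zheng. Approximation and error bounds for zero-sum stopping games with probability criteria. arXiv:2611.20428, 2026.

\bibitem{ZXL} W. Zhang, J. Xu and Q. Li. Discrete-time partially observable stopping games with a risk probability criterion. \emph{Statistics \& Probability Letters}, article 110727, 2026.

\bibitem{Z} B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Annals of Probability}, 44(2):1107--1133, 2016.

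\end{thebibliography}
\end{document}
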